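# The Order of Approximation by Neural Networks with Quantized Weights and Thresholds

Claude

*Autonomous unpublished manuscript*

Suppose that all weights and thresholds of a network with one hidden layer are drawn from a fixed set of about $N$ values, the output coefficients being unrestricted. Then the uniform error on the unit ball of $C^r([0,1]^s)$ is at least $cN^{-r(s+1)/s}$. We prove that, up to a power of $\log N$, this order is attained by the integers in $[-N,N]$ for every nonpolynomial activation with a rational derivative, such as $\arctan$. For the logistic function the same holds after the integers are multiplied by $(\log N)^2/N$. With a generic offset and a sufficiently small scale factor, the integers attain the order exactly for a class that includes tanh, softplus, SiLU, erf and GELU. For a real analytic activation, some set of $N$ values attains the order if and only if the activation is not an exponential polynomial.

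## 1. Introduction

Cybenko [8] proved that the functions $\sigma(\langle \mathbf a,\mathbf x\rangle+b)$ span a dense subspace of $C([0,1]^s)$ whenever $\sigma$ is continuous and sigmoidal. Chui and Li [6] showed that integral $\mathbf a$ and $b$ suffice, and singled out the accompanying complexity problems. The problem peculiar to their theorem is how large the integers must be for a given accuracy.

A neuron with weights of size $N$ varies on the scale $1/N$, which suggests an error of order $N^{-r}$ for functions with $r$ derivatives. This is the scale of the univariate network operators in [7]. With a small scale factor and a single threshold, Mhaskar [12] obtained the order $N^{-r}$ in every dimension, and this is optimal among linear spaces with as many neurons. Other fixed hidden layers of optimal size have recently been found by Li, Mao and Xu [11], Fu and Wang [10], and Bi and Deng [2]. To reach an error $D^{-r}$, each of these constructions uses at least $cD$ different parameter values.

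However, $N$ values provide $N^{s+1}$ neurons, so a count of dimensions only requires $N\ge cD^{s/(s+1)}$. We show that this count gives the true exponent for the standard smooth activations, in the senses made precise in Section 2. For instance, the functions $\arctan(mx+k)$ with $|m|,|k|\le N$ approximate like polynomials of degree nearly $N^2$, although their slopes do not exceed $N$.

The results with a small scale factor are algebraic and are proved in Section 3. Section 4 contains two lemmas on random points. These are applied to the logistic function in Section 5, and to unscaled integers in Section 6.

## 2. Approximation with Quantized Parameters

Let $I^s=[0,1]^s$, let $\|\cdot\|$ be the norm of $C(I^s)$, and let $\pi_D^s$ be the space of polynomials of total degree at most $D$. We write $|\cdot|$ for the maximum norm of a vector and for the length of a multi-index. Positive constants $c,C$ depend only on $s$, $\sigma$ and a fixed integer $r\ge1$, and $N$ is always sufficiently large. Set
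$$S_N(\sigma;h,\theta)=\operatorname{span}\{\sigma(\theta+h(\langle \mathbf m,\cdot\rangle+k)):\ (\mathbf m,k)\in\mathbb Z^{s+1},\ |\mathbf m|,|k|\le N\}.$$
The union of the spaces $S_N(\sigma;1,0)$ is the space studied in [6]. For a finite set $A\subset\mathbb R$, set
$$S(\sigma,A)=\operatorname{span}\{\sigma(\langle \mathbf a,\cdot\rangle+b):\ (\mathbf a,b)\in A^{s+1}\}.$$
Let $e_r(S)$ be the supremum of $\operatorname{dist}(f,S)$ over the unit ball of $C^r(I^s)$. We recall the classical bound
$$e_r(S)\ge cn^{-r/s}\qquad\text{if }\dim S\le n. \tag{2.1}$$
To see it, take $n+1$ points at mutual distances at least $cn^{-1/s}$ and a measure of norm one on them that annihilates $S$. Then test this measure on a sum of bumps with matching signs.

**Definition.** *A space $S$ resolves degree $D$ if $\operatorname{dist}(p,S)\le e^{-D}\|p\|$ for all $p\in\pi^s_D$.*

For such a space, every $f\in C(I^s)$ satisfies
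$$\operatorname{dist}(f,S)\le \operatorname{dist}(f,\pi_D^s)+2e^{-D}\|f\|,$$
and Jackson's theorem gives $e_r(S)\le CD^{-r}$. Put $D_N=\lfloor N^{1+1/s}(\log N)^{-10}\rfloor$.

**Theorem 2.1.** *Let $\sigma\in C^1(\mathbb R)$ be a nonpolynomial function whose derivative is rational. Then $S_N(\sigma;1,0)$ resolves degree $D_N$.*

**Theorem 2.2.** *Let $\sigma(t)=1/(1+e^{-t})$ and $(\log N)^2\le hN\le2(\log N)^2$. Then $S_N(\sigma;h,0)$ resolves degree $D_N$.*

Here $h$ may be a power of two, so that the parameters are ordinary binary fixed-point numbers.

**Theorem 2.3.** *Let $\sigma$ be real analytic on $\mathbb R$, and suppose that some derivative $\tau=\sigma^{(i)}$, $i\ge0$, has one of the following properties.*

(a) *Along some path to a point $\beta\in\mathbb C$, it continues analytically to $(t-\beta)^\nu g(t)$, where $g$ is analytic at $\beta$, $g(\beta)\neq0$, and $\nu\notin\{0,1,2,\dots\}$.*

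(b) *It equals $p(t)e^{-at^2}$, where $a>0$ and $p$ is a nonzero polynomial.*

*Then, for all but countably many $\theta$, the space $S_N(\sigma;h,\theta)$ resolves degree $\lfloor N^{1+1/s}/17\rfloor$ whenever $0<h<h_0(\sigma,s,N,\theta)$.*

Condition (a) covers the logistic function, tanh, arctan, softplus, SiLU and $t/\sqrt{1+t^2}$. Condition (b) covers the Gaussian, erf and GELU.

An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

**Theorem 2.4.** *Let $\sigma$ be real analytic on $\mathbb R$. If $\sigma$ is not an exponential polynomial, there is a set $A$ of at most $N$ numbers such that $S(\sigma,A)$ resolves a degree at least $cN^{1+1/s}$. If it is one, then $e_r(S(\sigma,A))\ge cN^{-r}$ for every set $A$ of at most $N$ numbers.*

Together with (2.1), these theorems determine the exponent.

**Corollary 2.1.** *The spaces $S$ of Theorems 2.1 and 2.2 satisfy*
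$$cN^{-r(s+1)/s}\le e_r(S)\le CN^{-r(s+1)/s}(\log N)^{10r}.$$
*Those of Theorem 2.3 and of the first part of Theorem 2.4 satisfy the same bounds without the logarithm.*

Theorem 2.1 fails for general sigmoidal functions. If $\sigma(t)=\min(1,\max(0,t))$, every member of $S_N(\sigma;1,0)$ is affine on the segment $[0,1/N]$ of the first axis, so the error is at least $cN^{-r}$.

## 3. Approximation with a Small Scale Factor

For $P\in\pi_D^s$, let $P_n$ be its homogeneous part of degree $n$. The following lemma extends the limiting argument of [12] to several thresholds.

**Lemma 3.1.** *Let $\sigma$ be analytic at $\theta$ and let $\Omega\subset\mathbb R^s$ be finite. Suppose that the system*
$$\sum_{n=0}^D P_n(\mathbf m)\,\sigma^{(n+j)}(\theta)=0,\qquad \mathbf m\in\Omega,\quad 0\le j<J, \tag{3.1}$$
*has only the solution $P=0$ in $\pi_D^s$. Then, for all small $h>0$, the span of the functions $\sigma(\theta+h(\langle\mathbf m,\cdot\rangle+k))$, $\mathbf m\in\Omega$, $0\le k<J$, resolves degree $D$.*

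*Proof.* Let $\Delta_h$ be the forward difference. As $h\to0$, the Taylor coefficient of index $\alpha$ of $h^{-j}(\Delta_h^j\sigma)(\theta+\langle\mathbf m,\mathbf x\rangle)$ tends to $\mathbf m^\alpha\sigma^{(|\alpha|+j)}(\theta)/\alpha!$. The limiting matrix, with columns $|\alpha|\le D$, has full column rank. Hence, for each such $\alpha$, a combination of these functions with bounded coefficients equals $\mathbf x^\alpha+O(|\mathbf x|^{D+1})$ near $\mathbf 0$, uniformly for small $h$. Replace $\mathbf x$ by $h\mathbf x$ and divide by $h^{|\alpha|}$. This gives a member of the span within $O(h)$ of $\mathbf x^\alpha$. ∎

The next proof adapts the reduction modulo a prime used in [1] for covering lattice points by subspaces.

**Lemma 3.2.** *Let $D\le N^{1+1/s}/17$ and $J\ge N/2$. Let $P$ be a complex polynomial of degree at most $D$ such that $P(t\mathbf m)$ vanishes to order $J$ at $t=1$ for all $\mathbf m\in\mathbb Z^s$ with $|\mathbf m|\le N$. Then $P=0$.*

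*Proof.* The conditions are linear with integral coefficients. If they have a nonzero solution, they have one whose coefficients are coprime integers. Choose a prime $p$ between $N^{1+1/s}/16$ and $N^{1+1/s}/8$, and let $\mathbf y\in\mathbb F_p^s\setminus\{\mathbf 0\}$.

Divide $\{0,\dots,p-1\}^s$ into at most $(2p/N)^s\le N/4$ boxes of side at most $N$. One box contains at least $4p/N$ multiples of $\mathbf y$. Taking differences, we find at least $3p/N$ nonzero residues $t$ for which $t\mathbf y$ is congruent to a vector $\mathbf m$ with $|\mathbf m|\le N$.

Each of these residues is a zero of order $J$ of $t\mapsto P(t\mathbf y)$ over $\mathbb F_p$. Since $3pJ/N>D$, this polynomial is zero. Thus $P$ vanishes on $\mathbb F_p^s$. As $D<p$, all its coefficients are divisible by $p$, a contradiction. ∎

*Proof of Theorem 2.3.* Let $\Omega=\mathbb Z^s\cap[-N,N]^s$. Consider (3.1) with $\tau$ in place of $\sigma$ and $J=N+1-i$. This is part of the system for $\sigma$ with $N+1$ thresholds. Its maximal minors are analytic in $\theta$. It therefore suffices to obtain full column rank at one point of the analytic continuation, since only countably many real $\theta$ are then excluded for each $N$.

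In case (a), write $[\nu]_n=\nu(\nu-1)\cdots(\nu-n+1)$. As $\theta\to\beta$,
$$(\theta-\beta)^{n+j-\nu}\tau^{(n+j)}(\theta)\to g(\beta)[\nu]_n[\nu-n]_j .$$
Here $[\nu]_n\ne0$, and $[\nu-n]_j$ has exact degree $j$ in $n$. After scaling rows and columns, the limiting system is therefore equivalent to $\sum_n\binom njP_n(\mathbf m)=0$, $j<J$. It has full column rank by Lemma 3.2.

In case (b), put $\lambda=-2a\theta$. Then $\tau(\theta+z)/\tau(\theta)=e^{\lambda z}g_\theta(z)$, where $g_\theta\to g(z)=e^{-az^2}$ locally uniformly as $\theta\to\infty$. Replace $P_n$ by $\lambda^{-n}P_n$ in the system and write $P(t\mathbf m)=\sum_l q_l(t-1)^l$. The system becomes
$$\sum_l q_l\lambda^{-l}g_\theta^{(l+j)}(0)=0,\qquad j<J.$$
Up to nonzero row and column factors, $(g^{(l+j)}(0))_{l,j<J}$ is the moment matrix of a Gaussian measure, so it is invertible. Hence a solution of norm one has $q_l=O(1/|\lambda|)$ for $l<J$. If such solutions existed for arbitrarily large $\theta$, a limit of them would contradict Lemma 3.2. ∎

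*Proof of Theorem 2.4.* The translates of an exponential polynomial span a space of finite dimension. In that case $\dim S(\sigma,A)\le CN^s$, and (2.1) applies.

Otherwise the derivatives of $\sigma$ are linearly independent, and we can choose $\theta$ at which no Wronskian of consecutive derivatives vanishes. Let $b$ be the largest integer with $(2s+1)b^s\le N$, and put $J=b^s$ and $D=b^{s+1}-1$. Number the digits in base $b$ from $0$. Let $E$ consist of the integers in $[0,2b^{s+1})$ with a zero in at least one of the places $1,\dots,s$. It has at most $2sb^s$ elements. We verify the hypothesis of Lemma 3.1 for $\Omega=\{\lambda^e:e\in E\}^s$ with $\lambda$ large.

Let $\mathbf y\in\{0,\dots,D\}^s$. Choose digit $0$ of an integer $x\in[0,D]$ freely. Then choose digits $i=1,\dots,s$ in turn so that digit $i$ of $x+y_i$ is zero. This gives $b$ values of $x$ with $\lambda^x\mathbf m\in\Omega$, where $\mathbf m=(\lambda^{y_1},\dots,\lambda^{y_s})$.

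By (3.1), the vector $(P_n(\mathbf m))_{n\le D}$ is annihilated by the square matrix $(\lambda^{xn}\sigma^{(n+j)}(\theta))$ with rows $(x,j)$. Expand its determinant along the $b$ blocks of rows. The highest power of $\lambda$ arises only when consecutive blocks of columns are assigned to the values of $x$ in increasing order. Its coefficient is, up to sign, a product of Wronskians.

Thus $P(\mathbf m)=0$ for every $\mathbf y$ once $\lambda$ is large. These points form a product grid with $D+1$ points on each side, so $P=0$. Take $A=\{h\lambda^e:e\in E\}\cup\{\theta+hk:0\le k<J\}$ with $h$ small. ∎

## 4. Two Lemmas on Random Points

From now on $L=\log N$ and $D=D_N$. The coefficients of $p\in\pi_D^s$ have absolute sum at most $C^D\|p\|$. By duality, Theorems 2.1 and 2.2 therefore follow from
$$\Big|\int\mathbf x^\alpha\,d\mu\Big|\le e^{-DL},\qquad|\alpha|\le D, \tag{4.1}$$
for every real measure $\mu$ on $I^s$ of norm at most one that annihilates the space in question. Both spaces contain the constants, so $\mu(I^s)=0$.

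We write $\mathbf x=(x_1,\mathbf x')$ and $x_\omega=x_1+\langle\omega,\mathbf x'\rangle$ for $\omega\in\mathbb C^{s-1}$, the product being bilinear. For $s=1$ the variable $\omega$ is absent.

Let $v\le0$ be subharmonic in $|z|<8$, and let $|a|\le2$ with $v(a)>-\infty$. On $|z|\le3$ we have
$$v(z)=\int_{|\zeta|\le4}\log|z-\zeta|\,d\nu(\zeta)+H(z),\qquad \|\nu\|+\|H\|_{C^2}\le C|v(a)|, \tag{4.2}$$
with $\nu\ge0$ and $H$ harmonic. Indeed, the Riesz decomposition bounds the mass of $\nu$, since the Green function with pole $a$ is bounded below on $|\zeta|\le4$. Harnack's inequality controls the remaining terms.

The first lemma is of the kind used by Donnelly and Fefferman [9]. The symbol $\mathbb E$ denotes expectation.

**Lemma 4.1.** *Let $u\le0$ be plurisubharmonic in the polydisc $|z|<8$ of $\mathbb C^d$, with $u(a)\ge-\Delta$ for some $|a|\le2$. Let $x$ be uniformly distributed in $[0,1]^d$. For complex vectors with $|b|\le1/2$ and $|e|\le\delta\le1/4$,*
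$$\mathbb E|u(x+b)|\le C\Delta,\qquad \mathbb E|u(x+b+e)-u(x+b)|\le C\Delta\delta\log(1/\delta).$$
*Moreover, $\mathbb E\sup_{|e|\le\delta/2}(u(x+e)-u(x))\le C\Delta\delta\log(1/\delta)$.*

*Proof.* For $d=1$, the first two bounds follow by integrating (4.2). In general, replace the coordinates of $a$ by those of $x+b$ one at a time to get the first bound. For the second, change one coordinate at a time, and use the first bound in the other variables to estimate $\mathbb E|v(a)|$ in (4.2). The last assertion follows from the sub-mean inequality on polydiscs of radius $\delta/2$. ∎

Suppose that $u=\log|f|$ with $f$ holomorphic, and that $\Delta\delta\log(1/\delta)\to0$. The last assertion and the Schwarz–Pick lemma give, with probability $1-o(1)$,
$$f(x+e)=(1+o(1))f(x)\qquad\text{uniformly for }|e|\le\delta/4. \tag{4.3}$$

**Lemma 4.2.** *Let $\zeta$ be uniformly distributed in a translate of $[0,1]^d$, and let $A_0>0$ and $0<A_1,\dots,A_d\le1$. With probability at least $1-C/(A_0\cdots A_d)$, the box*
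$$\mathcal B=\{(t,y)\in\mathbb R\times\mathbb R^d:\ |t|\le A_0,\ |y_i-t\zeta_i|\le A_i\}$$
*contains $d+1$ linearly independent integral vectors. Every translate of $(d+1)\mathcal B$ then contains an integral point.*

*Proof.* We may assume that $A_0$ is large. By Mahler's transference theorem [5, Chap. VIII], the product of the last successive minimum of a symmetric convex body and the first minimum of its polar is bounded in terms of the dimension. If the conclusion fails, there is thus a nonzero integral vector $(p_0,p)$ with
$$|p_i|\le C/A_i\quad(1\le i\le d),\qquad |p_0+\langle p,\zeta\rangle|\le C/A_0.$$
Necessarily $p\ne0$, so $\langle p,\zeta\rangle$ is uniformly distributed modulo one. Sum the probabilities over $p$. The last statement follows by rounding coordinates with respect to the $d+1$ vectors. ∎

## 5. Approximation by the Logistic Function

Poisson summation over the thresholds relates the Fourier transform of $\mu$ at a frequency $\xi$ to its values at $\xi+jM$, where $M$ is the first weight. We construct a weighted maximum norm in which the term $j=0$ dominates for a suitable $M$. The difficulty is that another of the numbers $|\xi+jM|$ may be close to $\xi$.

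Let $T=c_0N$, where $c_0=c_0(s)>0$ is small, and put
$$\Lambda=2\pi^2/h,\qquad Q=\lfloor N^{1/s}L^{-6}\rfloor,\qquad X=QT/2.$$
Set $M_0=T$, $b_0=0$, and for $q\ge1$,
$$\varepsilon_q=\frac1{qL},\qquad M_q=M_{q-1}e^{\varepsilon_q},\qquad a_q=\frac{qM_{q-1}}2,\qquad b_q=\frac{qM_q}2 .$$
Then $M_Q\le3T$ and $X\le a_Q$. The intervals $G_q=[a_qe^{-\varepsilon_q/100},b_qe^{\varepsilon_q/100}]$ are disjoint. Define $\varphi=\varphi_0-\psi$ by $\varphi_0(0)=\psi(0)=0$ and
$$\varphi_0'(\xi)=\begin{cases}1/M_q,&b_q\le\xi\le a_{q+1},\\ q/(2\xi),&a_q\le\xi\le b_q,\end{cases}\qquad
\psi'(\xi)=\begin{cases}q\varepsilon_q^2/(240\xi),&\xi\in G_q,\\0,&\text{otherwise.}\end{cases}$$
The function $\varphi_0$ is concave, $\varphi$ is increasing, and $1/(4T)\le\varphi'\le1/T$ on $[0,X]$.

**Lemma 5.1.** *For each $\xi\in(0,X]$ there is an interval in $[T,3T]$, of length at least $cT/(QL)$, whose points $M$ have the following properties. Put $g(\zeta)=\varphi(\zeta)-\zeta/M$ and $\zeta_j=|\xi+jM|$. Then $g(\xi)\ge0$, and*
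$$|\zeta_j-\xi|\ge \frac{cT}L,\qquad g(\zeta_j)\le g(\xi)-\frac{c|\zeta_j-\xi|}{TQL} \tag{5.1}$$
*for all $j\ne0$ with at most one exception. In the exceptional case, $\xi,\zeta_j\ge T/4$ and $g(\zeta_j)\le g(\xi)-c/(Q^2L^3)$.*

*Proof.* First let $\xi\in G_q$. Write $\varepsilon=\varepsilon_q$ and $\xi=a_qe^{x\varepsilon}$. Let $v$ range over $[0.1,0.2]$ if $x\le0.6$, and over $[-0.5,-0.4]$ otherwise. Put
$$\xi'=\xi e^{v\varepsilon}\in[a_q,b_q],\qquad M=(\xi+\xi')/q .$$
These $M$ fill an interval of length at least $cT\varepsilon$, and $M=M_{q-1}e^{x'\varepsilon}$ with $0.03\le x'\le0.9$.

The exceptional point is $\zeta_{-q}=\xi'$. The function $\varphi_0(\zeta)-\frac q2\log\zeta$ attains its minimum over $G_q$ at every point of $[a_q,b_q]$. Therefore
$$g(\xi')-g(\xi)\le\frac{qv\varepsilon}2-\frac{qv\varepsilon^3}{240}-q\tanh\frac{v\varepsilon}2=\frac{q\varepsilon^3}{24}\,v(v^2-0.1)+O(q\varepsilon^5)\le-cq\varepsilon^3 .$$

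On $G_p$ with $p<q$ we have $\varphi_0'-1/M\ge c\varepsilon_p/T$, whereas $\psi'=O(\varepsilon_p^2/T)$. It follows that $g'\ge c\varepsilon/T$ on $[0,a_q]$. Also $g'\le-c\varepsilon/T$ on $[b_q,\infty)$, and $|g'|\le C\varepsilon/T$ on $G_q$, which has length $O(T/L)$. Hence
$$g(\zeta)\le g(\xi)-c\varepsilon|\zeta-\xi|/T\qquad\text{if }\zeta\ge0,\ |\zeta-\xi|\ge T/4.$$
This covers $\zeta=0$. It also covers all the remaining $\zeta_j$, which differ from $\xi$ or $\xi'$ by nonzero multiples of $M$.

Now let $\xi\in[b_q,a_{q+1}]$ lie in no $G_p$, and put $\varepsilon=\varepsilon_{q+1}$. The distance from $\xi$ to $a_{q+1}$, and to $b_q$ if $q\ge1$, is at least $c_1T/L$. Take $M\in[M_q,M_qe^{\eta\varepsilon}]$, with a small constant $\eta$. Every $\zeta=\zeta_j$, $j\neq0$, satisfies
$$\zeta\ge(q+1)M-\xi\qquad\text{or}\qquad 0\le\zeta\le qM-\xi .$$
For any such $\zeta$, at least a quarter of the segment between $\xi$ and $\zeta$ is at distance at least $c_1T/(4L)$ from $[b_q,a_{q+1}]$. There $|\varphi_0'-1/M_q|\ge c\varepsilon/T$, with $c$ independent of $\eta$.

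The function $\varphi_0'-1/M_q$ is nonnegative to the left of $\xi$ and nonpositive to the right. To the right, subtracting $\psi'$ only helps. To the left, $\psi'\le\frac12(\varphi_0'-1/M_q)+C\varepsilon^2/T$. Since $|1/M-1/M_q|\le\eta\varepsilon/T$, integration gives (5.1). For $q\ge1$ the argument includes $\zeta=0$, and for $q=0$ we have $g(\xi)=\xi/T-\xi/M\ge0$. ∎

For $\zeta\ge0$ put
$$w(\zeta)=\min(1,\zeta)e^{\Lambda\varphi(\zeta)},\qquad \kappa(\zeta)=\frac{w(\zeta)}{\sinh(\Lambda\zeta/M)}=2e^{\Lambda g(\zeta)}\frac{\min(1,\zeta)}{1-e^{-2\Lambda\zeta/M}},$$
with quotients at $0$ defined by continuity. The last quotient lies between $1$ and $CL^2$, and it is $1+O(e^{-\Lambda/6})$ for $\zeta\ge T/4$. Moreover,
$$\Lambda/(QL^2)\ge cL^2,\qquad \Lambda/(Q^2L^3)\ge cN^{1-2/s}L^7.$$
Hence the terms satisfying (5.1) contribute at most $e^{-cL^2}\kappa(\xi)$ to the following sum, and Lemma 5.1 yields
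$$\kappa(\xi)\ge2,\qquad\sum_{j\ne0}\kappa(\zeta_j)\le\vartheta\kappa(\xi),\qquad\vartheta=\begin{cases}1/2,&s\ge2,\\1-1/N,&s=1.\end{cases} \tag{5.2}$$

*Proof of Theorem 2.2.* Let $f_\omega(\xi)=\int e^{2\pi i\xi x_\omega}d\mu$. Suppose first that $\omega$ is real, $|\omega|\le2$, and
$$|f_\omega|\le Bw\ \text{ on }[0,X],\qquad B\ge e^{-\Lambda\varphi(X)}. \tag{5.3}$$
On $\mathbb R$, the function $|f_\omega|$ is even and at most one, so $|f_\omega(\xi)|\le Bw(\min(|\xi|,X))$.

If an entire function of exponential type $a$ is bounded on $\mathbb R$, the logarithm of its modulus is at most $a|\operatorname{Im}\zeta|$ plus the Poisson integral of its values on $\mathbb R$ [3, Chap. 6]. For $|\zeta|\ge1$, the Poisson integral of $(\Lambda/T)\min(|\xi|,X)$ is at most $C(\Lambda/T)L|\zeta|\le|\zeta|$. Thus
$$|f_\omega(\zeta)|\le Be^{(4\pi s+1)|\zeta|},\qquad|\zeta|\ge1. \tag{5.4}$$

Suppose also that $\mathbf m=M(1,\omega)$ is integral, with $T\le M\le3T$. The function $U(t)=\int\sigma(h(Mx_\omega+t))\,d\mu$ vanishes at the integers in $[-N,N]$. For $k>N$,
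$$U(k)=\sum_{l\ge1}(-1)^le^{-lhk}f_\omega\Big(\frac{ilhM}{2\pi}\Big),$$
and there is a similar expansion for $k<-N$. If $c_0$ is small, (5.4) gives $\sum_k|U(k)|\le Be^{-L^2/3}$.

Since $\mu(I^s)=0$, the function $U$ is in the Schwartz class. The formula $\int\sigma'(t)e^{-i\tau t}dt=\pi\tau/\sinh\pi\tau$ and Poisson summation give
$$\sum_{j}\frac{f_\omega(\xi+jM)}{\sinh(\Lambda(\xi+jM)/M)}=\frac{ih}\pi\sum_kU(k)e^{-2\pi ik\xi/M}.$$
If $M$ lies in the interval that Lemma 5.1 assigns to $\xi$, we conclude from (5.2) that
$$|f_\omega(\xi)|\le(\vartheta+e^{-L^2/3})Bw(\xi). \tag{5.5}$$

Now set $W(\omega)=\sup_{0<\xi\le X}|f_\omega(\xi)|/w(\xi)$. We claim that $W\le e^{-\Lambda\varphi(X)}$ on a subset of $[0,1]^{s-1}$ of measure at least $1/2$. For $s=1$, the opposite inequality would allow $B=W$ in (5.5) for every $\xi$, which is impossible.

Let $s\ge2$ and suppose the claim fails. The function $\log W$ is plurisubharmonic, is at most $CX$ for $|\omega|<8$, and exceeds $-X$ somewhere in $[0,1]^{s-1}$. Put $\delta=1/(XL^2)$. Apply Lemma 4.1 with $\Delta=CX$. Apply Lemma 4.2 with $A_0=cT/(QL)$ and $A_1=\dots=A_{s-1}=cT\delta$, whose product is at least $cL^{4s+1}$. We obtain $\omega_0\in[0,1]^{s-1}$ such that:

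(i) $W_0:=W(\omega_0)>e^{-\Lambda\varphi(X)}$;

(ii) $W(\omega)\le2W_0$ for all complex $\omega$ with $|\omega-\omega_0|\le\delta$;

(iii) every interval furnished by Lemma 5.1 contains an $M$ for which some vector $M(1,\omega)$ with $|\omega-\omega_0|\le\delta/40$ is integral.

For $\omega$ as in (iii), property (ii) and Schwarz's lemma give $|f_\omega-f_{\omega_0}|\le0.1W_0w$ on $[0,X]$. So (5.3) holds with $B=1.1W_0$. Applying (5.5) for each $\xi$ gives $|f_{\omega_0}|\le0.7W_0w$ on $(0,X]$. This contradicts the definition of $W_0$ and proves the claim.

Finally, $\Lambda\varphi(X)\ge\Lambda Q/8\ge cDL^2$. On the set in the claim, (5.4) and Cauchy's inequalities give
$$\Big|\int x_\omega^n\,d\mu\Big|\le Cn!\,e^{-cDL^2},\qquad n\le D.$$
The integral is a polynomial in $\omega$ whose coefficients are positive integral multiples of the moments of order $n$. By the multivariate Remez inequality [4], a polynomial of degree at most $D$ that is bounded by one on half the measure of the unit cube has coefficients at most $C^D$. Since $n!\le e^{2DL}$, we obtain (4.1). ∎

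## 6. Neural Networks with Integral Weights and Thresholds

For Theorem 2.1 we find a box of parameters in which the response of $\mu$ is a sum of boundedly many slowly modulated exponentials. The first lemma turns vanishing at the integral points of this box into an approximate functional equation. The second lemma will show that this equation cannot hold.

**Lemma 6.1.** *Fix $d$ and $\gamma\in(0,\pi)$. Let $V$ be holomorphic near the set $\{\mathbf t\in\mathbb C^d:|\operatorname{Re}\mathbf t|,|\operatorname{Im}\mathbf t|\le K\}$ and vanish at its integral points. If $|V(\mathbf t)|\le\exp((\pi-\gamma)\sum|\operatorname{Im}t_i|)$ on this set, then $|V(\mathbf t)|\le Ce^{-cK}$ for $|\mathbf t|\le1$ and large $K$.*

*Proof.* We use a Gaussian multiplier, as in [13]. In one variable, integrate
$$\frac{V(\zeta)\exp(-\gamma(\zeta-t)^2/(2K))}{(\zeta-t)\sin\pi\zeta}$$
around the rectangle with sides $\operatorname{Re}\zeta=\pm(\lfloor K\rfloor-\frac12)$ and $\operatorname{Im}\zeta=\pm K$. The integrand is $O(e^{-\gamma K/2})$ there. If $|V|\le\eta$ at the integers, the residue theorem gives $|V(t)|\le CK(\eta+e^{-\gamma K/2})$ for $|t|\le1$. Apply this to each variable in turn. ∎

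**Lemma 6.2.** *Given $I$ and $R$, there is $n_0\ge1$ with the following property. Near a point with $y\ne0$, let $V$ be a sum of at most $I$ holomorphic terms*
$$e^{\ell_i}\sum_{|l|\le R}y^lF_{il}(z+\beta_iy),\qquad\ell_i=\frac{a_i+b_iz}y+\mathrm{const}.$$
*Suppose that $F_{1l}=0$ for $l>l_1$, and put $\zeta=z+\beta_1y$. For each $n\ge n_0$, some linear differential operator maps $V$ to*
$$e^{\ell_1}F_{1l_1}^{(n)}(\zeta)\prod_{i\ne1,\ \beta_i=\beta_1}\big(a_1-a_i+(b_1-b_i)\zeta\big)^{k_i}.$$
*Its coefficients are polynomials in $z,y,1/y$ and the $a_i,b_i$. These polynomials, the order and the integers $k_i\ge0$ depend only on $R,n,l_1$ and the $\beta_i$.*

*Proof.* Let $Y_i=e^{\ell_i}y(\partial_y-\beta_i\partial_z)e^{-\ell_i}$. Put $a=a_j-a_i$, $b=b_j-b_i$ and $\beta=\beta_j-\beta_i$, and let $F$ be a function of $\zeta_j=z+\beta_jy$. Then
$$Y_i(e^{\ell_j}y^lF)=e^{\ell_j}\big[\beta y^{l+1}F'+(l+b\beta)y^lF-(a+b\zeta_j)y^{l-1}F\big]. \tag{6.1}$$
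So $Y_i$ preserves the form of every term, enlarging the range of $l$ by at most one at each end. On the $i$th term it acts diagonally, with eigenvalues $l$. A product of factors $Y_i-l$ can thus remove that term, or isolate one of its components.

Remove in turn the terms with $\beta_i\ne\beta_1$. This takes at most $n_0(I,R)$ factors. By (6.1), each factor differentiates the top component of the first term and multiplies it by $(\beta_1-\beta_i)y$. Isolate this component. Raise the order of its derivative to $n$ by means of $ye^{\ell_1}\partial_ze^{-\ell_1}$, which also preserves the form of all terms.

Next remove the other terms with $\beta_i=\beta_1$. Each factor now multiplies the bottom component of the first term by $-(a_1-a_i+(b_1-b_i)\zeta)/y$. Isolate that component, and divide by a nonzero constant and a power of $y$. ∎

*Proof of Theorem 2.1.*

**Step 1. Reduction to a holomorphic function.** By partial fractions,
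$$\sigma(t)=p(t)+\sum_{j=1}^J\sum_{l=0}^{l_j}c_{jl}\log^{(l)}(t+\beta_j),$$
where $p$ is a polynomial, $J\ge1$, $c_{jl_j}\ne0$, and the $\beta_j$ are distinct and nonreal. Let $R$ bound $\deg p$ and all $l_j$. Put $n=n_0(2J+1,R)+R$ and $B=20s$. The functions
$$F(\omega,z)=\int\log(z+x_\omega)\,d\mu,\qquad G=\partial_z^nF$$
are holomorphic and bounded for $|\omega|<8$, $|z-B|<8$.

Write a parameter vector as $\mathbf w=(\mathbf m,k)=(1,\omega,z)/y$. For real $(\omega,z)$ in this polydisc and small $y>0$,
$$\int\sigma(\langle\mathbf m,\mathbf x\rangle+k)\,d\mu=\int p\Big(\frac{z+x_\omega}y\Big)d\mu+\sum_{j,l}c_{jl}y^l\,\partial_z^lF(\omega,z+\beta_jy). \tag{6.2}$$
The terms with $\log y$ have disappeared because $\mu(I^s)=0$. Set
$$\Delta=N^{1+1/s}L^{-8},\qquad\delta=\frac1{\Delta L^2},\qquad\rho=\frac1{L\sqrt{\Delta N}},\qquad K=L^2 .$$
It suffices to prove
$$|G(\omega,z)|\le e^{-\Delta}\qquad\text{for }|\omega|\le2,\ |z-B|\le2. \tag{6.3}$$
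Indeed, $G=\pm(n-1)!\int(z+x_\omega)^{-n}d\mu$ is bounded for $|\omega|\le2$, $|z|>10s$. So (6.3) and the two-constants theorem give $|G|\le Ce^{-c\Delta}$ on $|z|=B$. Cauchy's inequalities in $\omega$ and $1/z$ then bound the moments of order at most $D$ by $CB^De^{-c\Delta}$, which implies (4.1). Assume henceforth that (6.3) fails.

**Step 2. A random point.** Choose independently and uniformly
$$\omega_0\in[0,1]^{s-1},\qquad z_0\in[B,B+1],\qquad y_0\in[40s/N,80s/N].$$
Put $z_j=z_0+\beta_jy_0$, $u=\log|G|$ and $\lambda_j=(\partial_zG/G)(\omega_0,z_j)$. As $\beta_j$ is nonreal, $z_j$ has planar density at most $CN$, and its real part has density at most one. For $|\zeta-B|\le4$ and $e=O(\rho)$, it follows that
$$\mathbb E\frac1{|z_j-\zeta|}\le CL,\qquad\mathbb E\Big|\log\Big|1+\frac e{z_j-\zeta}\Big|-\operatorname{Re}\frac e{z_j-\zeta}\Big|\le CN\rho^2L .$$
Apply (4.2) to $u(\omega_0,B+\cdot)-C$. By Lemma 4.1, the bound in (4.2) has expectation $O(\Delta)$. Hence $\mathbb E|\lambda_j|\le C\Delta L$. Using Lemma 4.1 also for an increment $e'=O(\delta)$ of $\omega$, we get
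$$\mathbb E\big|u(\omega_0+e',z_j+e)-u(\omega_0,z_j)-\operatorname{Re}\lambda_je\big|\le C\Delta L(N\rho^2+\delta)=O(1/L).$$

Fix a large constant $C_0$. By Markov's inequality and the argument for (4.3), the following hold for all $j$ with probability $1-o(1)$:
$$|G(\omega_0,z_j)|\ge e^{-\Delta\sqrt L},\qquad|\lambda_j|\le\Delta L^2, \tag{6.4}$$
$$G(\omega,z)=(1+o(1))\,G(\omega_0,z_j)e^{\lambda_j(z-z_j)}\quad\text{for }|\omega-\omega_0|\le C_0\delta,\ |z-z_j|\le2C_0\rho. \tag{6.5}$$

**Step 3. Splitting the sum.** In the square with center $z_j$ and half-side $C_0\rho$, choose a corner at which $\operatorname{Re}\lambda_jz$ is least. Write $F=F_j+Q_j$, where $Q_j$ is the Taylor polynomial in $z$ of degree $n-1$ at that corner. The integral form of the remainder and (6.5) give, on the square,
$$|\partial_z^lF_j(\omega,z)|\le C|G(\omega_0,z_j)e^{\lambda_j(z-z_j)}|,\qquad l\le n. \tag{6.6}$$

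The right side of (6.2) is $T_0+\dots+T_J$, where
$$T_j=\sum_lc_{jl}y^l\,\partial_z^lF_j(\omega,z+\beta_jy),\qquad j\ge1,$$
and $T_0$ collects the contributions of $p$ and of the $Q_j$. Thus $y^RT_0$ is a polynomial of bounded degree in $(z,y)$. Its coefficients $f_\alpha(\omega)$ are bounded and holomorphic for $|\omega|<8$.

Given $z_0$ and $y_0$, there are only $4^J$ choices of corners. We may therefore apply (4.3), with $3\Delta\sqrt L$ in place of $\Delta$, to all possible coefficients. With probability $1-o(1)$, each $f_\alpha$ satisfies one of the following on the whole of $|\omega-\omega_0|\le C_0\delta$:
$$|f_\alpha(\omega)|\le e^{-2\Delta\sqrt L}\qquad\text{or}\qquad f_\alpha(\omega)=(1+o(1))f_\alpha(\omega_0). \tag{6.7}$$

**Step 4. A grid of integral parameters.** Apply Lemma 4.2 with $\zeta=(\omega_0,z_0)$ and
$$A_0=N^2\rho/K,\qquad A_1=\dots=A_{s-1}=N\delta/K,\qquad A_s=N\rho/K.$$
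The product of these numbers is $L^{4s-2}\to\infty$. So we can fix the random point in such a way that (6.4)–(6.7) hold and $\mathcal B$ contains independent integral vectors $\mathbf b_0,\dots,\mathbf b_s$.

Let $\mathbf w_0=(1,\omega_0,z_0)/y_0$, choose an integral point $\mathbf w_1\in\mathbf w_0+(s+1)\mathcal B$, and put
$$\mathbf w(\mathbf t)=\mathbf w_1+\sum_it_i\mathbf b_i,\qquad|\operatorname{Re}\mathbf t|,|\operatorname{Im}\mathbf t|\le K.$$
We have $|\mathbf w_0|<0.6N$ and $\mathbf w(\mathbf t)-\mathbf w_0=O(N^2\rho)=o(N)$. Hence $\sum_jT_j$ vanishes at all integral $\mathbf t$ in this region. Throughout the region $\omega-\omega_0=O(\delta)$, while $z-z_0$ and $y-y_0$ are $O(\rho)$. These bounds determine $C_0$. Moreover,
$$z+\beta_jy-z_j=\frac{k+\beta_j-z_jm_1}{m_1}=y_0(k+\beta_j-z_jm_1)+O(N\rho^2),$$
and $|\lambda_j|N\rho^2\le1$. By (6.5) and (6.6), there are therefore complex affine functions $\Phi_j(\mathbf t)$, with gradients $O(N^C)$, such that
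$$|T_j|\le C|e^{\Phi_j}|,\qquad c|e^{\Phi_j}|\le|G(\omega,z+\beta_jy)|\le C|e^{\Phi_j}|,\qquad j\ge1. \tag{6.8}$$
Define a real constant $\Phi_0$ by $e^{\Phi_0}=\max_\alpha|f_\alpha(\omega_0)|+e^{-2\Delta\sqrt L}$. By (6.7), $|T_0|\le N^Ce^{\Phi_0}$.

**Step 5. The functional equation.** The real cube $|\mathbf t|\le K$ is covered by the $J+1$ convex sets on which one of the functions $\operatorname{Re}\Phi_j$ is largest. One of these sets, with index $j_*$, has at least a fraction $1/(J+1)$ of the volume. It therefore contains a cube of half-side $cK$ with an integral center $\mathbf t_*$. Put $m_j^*=|e^{\Phi_j(\mathbf t_*)}|$ and $m^*=\max_j m_j^*$.

Any $J+1$ points on the unit circle lie in an arc of length $2\pi-2\gamma$, where $\gamma=\pi/(J+1)$. Applying this in each coordinate, we find $\eta\in[-\pi,\pi]^{s+1}$ and $\mathbf v_j\in\mathbb Z^{s+1}$ with
$$|\operatorname{Im}\nabla\Phi_j+2\pi\mathbf v_j-\eta|\le\pi-\gamma,\qquad 0\le j\le J.$$
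Put
$$\ell_j=2\pi i\langle\mathbf v_j,\mathbf t\rangle,\qquad V=\sum_{j=0}^Je^{\ell_j}T_j .$$
Then $V$ also vanishes at the integral points.

Let $\Phi$ be a complex affine function with $\operatorname{Im}\nabla\Phi=\eta$ whose real part agrees with that of $\Phi_{j_*}$ at real points. Lemma 6.1 applies to $N^{-C}e^{-\Phi}V$ around $\mathbf t_*$, and gives $|V|\le e^{-cL^2}|e^\Phi|$ for $|\mathbf t-\mathbf t_*|\le1$.

Write $\mathbf w_*=\mathbf w(\mathbf t_*)=(1,\omega_*,z_*)/y_*$, and restrict all functions to $\omega=\omega_*$. The matrix $(\mathbf b_0,\dots,\mathbf b_s)$ is integral and nonsingular, so its inverse is $O(N^C)$. Cauchy's inequalities on polydiscs of radius $N^{-C}$ give, at $(z_*,y_*)$ and for each fixed multi-index $\alpha$,
$$|\partial_{z,y}^\alpha V|\le e^{-cL^2}m^*,\qquad|\partial_{z,y}^\alpha(e^{\ell_j}T_j)|\le N^Cm_j^*\quad(j\ge1). \tag{6.9}$$

**Step 6. The contradiction.** Split $T_0$ into the contributions of $p$ and of the individual $Q_j$. Then $V$ has the form in Lemma 6.2, with $2J+1$ terms, the term from $p$ having $\beta=0$.

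Fix $j\ge1$. The only other term sharing $\beta_j$ with $e^{\ell_j}T_j$ comes from $Q_j$ and carries the factor $e^{\ell_0}$. We have
$$\ell_j-\ell_0=2\pi i\langle\mathbf q,\mathbf w\rangle+\mathrm{const},$$
where $\mathbf q$ is a rational vector with common denominator at most $N^C$. At our point, the corresponding linear factor in Lemma 6.2 equals
$$2\pi iy_*\big(\langle\mathbf q,\mathbf w_*\rangle+q_{s+1}\beta_j\big).$$
Since $\beta_j$ is nonreal, this has modulus at least $N^{-C}$ unless $q_{s+1}=\langle\mathbf q,\mathbf w_*\rangle=0$. In the latter case $e^{\ell_j}=e^{\ell_0}$ on $\omega=\omega_*$, and we merge the two terms into one, built from $F_j+Q_j=F$.

In either case, apply Lemma 6.2 with $n-l_j$ in place of $n$, and recall that $\partial_z^nF_j=\partial_z^nF=G$. By (6.9),
$$|G(\omega_*,z_*+\beta_jy_*)|\le e^{-cL^2}m^*.$$
By (6.8), $m_j^*\le e^{-cL^2}m^*$ for every $j\ge1$. Hence $m^*=e^{\Phi_0}$.

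Now (6.9) shows that the derivatives of $y^RT_0$ of bounded order are at most $e^{-cL^2}m^*$ at $(z_*,y_*)$. Consequently
$$\max_\alpha|f_\alpha(\omega_*)|\le e^{-cL^2}m^* .$$
On the other hand, (6.4), (6.5) and (6.8) give $m^*\ge m_1^*\ge e^{-\frac32\Delta\sqrt L}$. The largest coefficient at $\omega_0$ must therefore satisfy the second alternative in (6.7), and its modulus at $\omega_*$ is at least $m^*/2$. This contradiction proves (6.3), and with it the theorem. ∎

Several questions are not settled here. We do not know whether Theorem 2.2 holds with $h=1$, whether the logarithms in Corollary 2.1 are needed, or whether Theorem 2.3 extends to all analytic functions other than exponential polynomials. We have given no bounds for the output coefficients, and the scale factors in Theorems 2.3 and 2.4 are not explicit.
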